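# Neural Approximation by Iterating One Piecewise Linear Map: Sharp Rigidity for Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep ReLU networks approximate the square function by summing iterates of the tent map. Huang and Zhang proved that this mechanism is rigid: a $C^3$ function that is a geometrically weighted sum of iterates of a continuous piecewise linear generator has degree at most two. We remove the restriction on the weights and find the optimal smoothness hypothesis.

First, let $f$ be any almost-everywhere limit of linear combinations of the iterates. We prove that $f$ has degree at most two on every interval where it is $C^2$. For a non-affine $C^2$ limit, no choice of weights on $L$ iterates gives uniform error $o(4^{-L})$. Second, if $f'$ is only absolutely continuous, then $f$ is locally quadratic on a dense open set. Both hypotheses are sharp on the Hölder scale, even for geometric weights. There is a $C^{1,1}$ output that is not a polynomial, and for every $\gamma<1$ there is a $C^{1,\gamma}$ output that is quadratic on no interval.

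## 1. Introduction

Many approximation theorems for deep networks rest on one small block that is repeated many times. The standard example is the tent map $s(x)=\min\{2x,2-2x\}$, which satisfies

$$x-x^2=\sum_{\ell=1}^\infty 4^{-\ell}s^{\ell}(x),\qquad x\in[0,1]. \tag{1.1}$$

Here and below, an exponent on a self-map denotes iteration. Yarotsky [16] built multiplication networks from (1.1), and E and Wang [4] applied them to analytic functions. One would like to know whether another block, or other weights, could produce further smooth targets directly.

Let $\mathcal{PL}(I)$ be the set of continuous self-maps of a compact interval $I$ with finitely many affine pieces. Huang and Zhang [8] studied the sums

$$f=\alpha\sum_{\ell=1}^\infty\beta^{\ell-1}\varphi^{\ell},\qquad \varphi\in\mathcal{PL}(I),\quad|\beta|<1. \tag{1.2}$$

Their rigidity theorem [8, Theorem 2.5] says that such an $f$ is quadratic if it belongs to $C^3(I)$. (We call a polynomial *quadratic* if its degree is at most two.) They also showed that a non-affine quadratic output requires $\beta\ge1/4$ [8, Theorem 2.8].

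In this paper the weights are arbitrary, and they may be chosen afresh at each depth. We consider all almost-everywhere limits of sums $c+\sum_{\ell=0}^Lc_\ell\varphi^\ell$. Our main result, Theorem 2.5, states that **such a limit is quadratic on every interval on which it is $C^2$**. This remains true if the output layer can read every hidden neuron of the repeated block. Theorem 2.7 extends the $4^{-L}$ barrier to arbitrary weights on the iterates.

We then go below $C^2$. By Theorem 3.2, a limit with absolutely continuous derivative is locally quadratic on a dense open set. Together with the examples of Theorem 4.1, which have the form (1.2), this gives three regimes.

| Regularity of the output | Conclusion |
|---|---|
| $C^2$ | quadratic |
| $W^{2,1}$, in particular $C^{1,1}$ | locally quadratic on a dense open set, but not always quadratic |
| $C^{1,\gamma}$, $0<\gamma<1$ | may be quadratic on no interval |

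For the tent map itself, arbitrary weights were already understood. The resulting series form the Takagi class of Hata and Yamaguti [5]. Kôno [9] showed that its only members that are smooth in Zygmund's sense are the multiples of $x-x^2$. He, Li, and Xu [6, Theorem 3.2] proved a $C^3$ version in the setting of ReLU networks. Thus earlier rigidity theorems fix either the generator [6, 9] or the form of the weights [8], while Theorem 2.5 fixes neither. With several composition maps every polynomial can be represented, as shown by Després and Ancellin [3]. The smooth generators constructed in the second part of [8] are not considered here.

The proof in [8] differentiates the equation $f=\alpha\varphi+\beta f\circ\varphi$ three times. Distinct slopes have distinct cubes, so $f'''$ vanishes at each knot. For second derivatives this step fails at a symmetric fold, and for general weights there is no functional equation. We instead compare $f$ on two branches of an iterate that have the same image. This comparison does not involve the weights. We combine it with the structure theory of interval maps, in particular the theorem of Martens and Tresser [11] that piecewise affine maps with nonzero slopes are not infinitely renormalizable.

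Section 2 proves $C^2$ rigidity and the rate bound. Section 3 treats absolutely continuous derivatives, and Section 4 contains the examples.

## 2. Arbitrarily weighted compositions and $C^2$ rigidity

An *interval* is compact and nondegenerate unless stated otherwise. We write $f\in W^{2,1}(J)$ if $f$ is $C^1$ on $J$ and $f'$ is absolutely continuous there. Throughout Sections 2 and 3, fix $\varphi\in\mathcal{PL}(I)$ and a finite set $\mathcal K\subset I$ containing its knots. Zero slopes are allowed.

### 2.1. The limit class and a branch identity

**Definition 2.1 (Limit classes).** A *readout* is a continuous function $e:I\to\mathbb R$ that is affine on each component of $I\setminus\mathcal K$. Put

$$\mathcal S_L(\varphi)=\operatorname{span}\{1,x,\varphi,\dots,\varphi^L\},\qquad 
\mathcal S_L(\varphi,\mathcal K)=\Big\{\sum_{\ell=0}^Le_\ell\circ\varphi^\ell:\ e_0,\dots,e_L\text{ readouts}\Big\}.$$

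Let $\mathcal V(\varphi)$ be the set of functions $f:I\to\mathbb R$ that are almost-everywhere limits of sequences in $\bigcup_L\mathcal S_L(\varphi)$. Define $\mathcal V(\varphi,\mathcal K)$ in the same way from the spaces $\mathcal S_L(\varphi,\mathcal K)$.

Every sum (1.2) belongs to $\mathcal V(\varphi)\subseteq\mathcal V(\varphi,\mathcal K)$. If a ReLU block computes $\varphi$, we may take $\mathcal K$ to contain the knots of all its neurons. Then $\mathcal S_L(\varphi,\mathcal K)$ contains every affine combination of the neurons in $L$ consecutive copies of the block.

Call an interval $A\subseteq I$ *inert* if the interior of $\varphi^n(A)$ is disjoint from $\mathcal K$ for every $n\ge0$. On an inert interval all the functions $e\circ\varphi^\ell$ are affine. An almost-everywhere limit of affine functions agrees almost everywhere with an affine function. Hence every $f\in\mathcal V(\varphi,\mathcal K)$ is affine on each inert interval, up to a null set.

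Call an interval *active* if it contains no inert interval. Both properties pass to subintervals. Consequently, an interval is active if the union of its active subintervals is dense in it.

**Lemma 2.2 (Active intervals).** *Let $A$ be active.*

1. *No iterate of $\varphi$ is constant on a subinterval of $A$, and each $\varphi^n(A)$ is an active interval.*
2. *Some point of $\mathcal K$ lies in the interior of $\varphi^n(A)$ for infinitely many $n$.*

*Proof.* If $\varphi$ were constant on a subinterval of $A$, a smaller subinterval avoiding $\mathcal K$ would be inert. If $B\subseteq\varphi(A)$ were inert, then $A\cap\varphi^{-1}(\operatorname{int}B)$ would contain an interval avoiding $\mathcal K$, which would also be inert. Part 1 follows by induction. Part 2 follows because no $\varphi^n(A)$ is inert and $\mathcal K$ is finite. ∎

In particular, the set $\mathcal K_n=\bigcup_{0\le j<n}\varphi^{-j}(\mathcal K)$ has only finitely many points in an active interval. The next lemma takes the place of the functional equation.

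**Lemma 2.3 (Branch identity).** *Let $f\in\mathcal V(\varphi,\mathcal K)$, let $J$ be an active interval with $f\in W^{2,1}(J)$, and let $n\ge0$. There is $u_n\in L^1(\varphi^n(J))$ such that*

$$f''=\big((\varphi^n)'\big)^2\,u_n\circ\varphi^n\qquad\text{a.e. on }J. \tag{2.1}$$

*If, in addition, $f\in C^2(J)$ and $f''$ has no zero in $J$, then*

$$x,y\in J,\quad\varphi^n(x)=\varphi^n(y)\quad\Longrightarrow\quad f''(x)=f''(y). \tag{2.2}$$

*Proof.* Put $\Phi=\varphi^n|_J$ and $D=\Phi\big((J\cap\mathcal K_n)\cup\partial J\big)$. The finite set $\Phi^{-1}(D)$ cuts $J$ into intervals, which we call cells. On a cell $A$, the map $\Phi$ is affine with slope $k_A\ne0$. It sends $A$ onto an interval between consecutive points of $D$.

Suppose two cells $A,A'$ have the same image $B$. Let $\tau:A\to A'$ be the affine bijection with $\Phi\circ\tau=\Phi$, so that $\tau'=k_A/k_{A'}$. Let $e$ be a readout. For $\ell<n$, the function $e\circ\varphi^\ell$ is affine on both cells. For $\ell\ge n$, it is unchanged by composition with $\tau$. Thus $S-S\circ\tau$ is affine on $A$ for every $L$ and every $S\in\mathcal S_L(\varphi,\mathcal K)$.

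Passing to the limit, $f-f\circ\tau$ is affine on $A$. Two differentiations give $k_A^{-2}f''=k_{A'}^{-2}f''\circ\tau$. Therefore

$$u_B=k_A^{-2}\,f''\circ(\Phi|_A)^{-1}$$

depends only on $B$. Setting $u_n=u_B$ on each $B$ proves (2.1).

Under the additional hypothesis, each $u_B$ is continuous and has no zero on the closed interval $B$. Working from left to right, choose constants $c_B$ so that the functions $\log|u_B|+c_B$ join to a continuous function $W$ on $\Phi(J)$. The function $\log|f''|-W\circ\Phi$ is continuous on $J$ and constant on each cell. It is therefore constant on $J$. Since $f''$ has constant sign, (2.2) follows. ∎

### 2.2. The dynamics of active intervals

To use (2.2), we need many intervals that eventually have the same image.

A self-map $\psi$ of an interval $K$ is *transitive* if $\bigcup_{n\ge0}\psi^n(A)$ is dense in $K$ for every interval $A\subseteq K$. It is *exact* if, for every such $A$, we have $\psi^n(A)=K$ for all large $n$. A *cycle* of period $p$ for $\psi$ is a union of pairwise disjoint intervals $Y_0,\dots,Y_{p-1}$ with $\psi(Y_i)\subseteq Y_{i+1}$, indices taken modulo $p$. The period of a cycle is a multiple of the period of any cycle containing it.

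We use two known results about a map $\psi\in\mathcal{PL}(K)$.

**(A)** (Martens and Tresser [11, Theorem C].) If $\psi$ has no zero slope, it is not infinitely renormalizable. That is, it has no infinite decreasing sequence of cycles with strictly increasing periods.

**(B)** (See [14, Chapter 2].) If $\psi$ is transitive, then either $\psi$ is exact, or $K$ is the union of two adjacent intervals that are interchanged by $\psi$ and on each of which $\psi^2$ is exact.

A *core* is an active interval on which some iterate of $\varphi$ is an exact self-map. The next proposition is a form of the decomposition theory of Preston [13] and Blokh [1], with solenoids excluded by (A). We give the proof because $\varphi$ may have flat pieces.

**Proposition 2.4 (Finitely many cores).** *There are finitely many cores, and there is $q\ge1$ such that $\varphi^q$ is exact on each of them. Every active interval contains an interval $A'$ such that, for some core $K$,*

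$$\varphi^{qn}(A')=K\qquad\text{for all large }n. \tag{2.3}$$

*Proof.* For an active interval $A$, let $O(A)$ be the closure of $\bigcup_{n\ge0}\varphi^n(A)$.

*1. The set $O(A)$ contains a cycle with active components.* By Lemma 2.2, there are $n\ge0$ and $k\ge1$ with $\varphi^n(A)\cap\varphi^{n+k}(A)\ne\emptyset$. Hence

$$Z_i=\overline{\bigcup_{t\ge0}\varphi^{n+i+tk}(A)},\qquad0\le i<k,$$

are active intervals, and $\varphi(Z_i)\subseteq Z_{i+1}$ with indices modulo $k$. The map $\varphi$ sends each component of $\bigcup_iZ_i$ into a component, and each component can be reached from every other one. So these components form a cycle.

*2. Every cycle $Y$ with active components contains a core.* Let $p_0$ be the period of $Y$ and let $Y_0$ be a component. The map $\varphi^{p_0}|_{Y_0}$ has no zero slope. A cycle of period $p$ inside $Y$ meets $Y_0$ in a cycle of period $p/p_0$ for this map. By (A), some cycle $Y'\subseteq Y$ therefore contains no cycle of larger period. Let $p$ be the period of $Y'$, let $B$ be one of its components, and put $\psi=\varphi^p$.

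Consider the intervals $K\subseteq B$ with $\psi(K)\subseteq K$. We claim that the intersection of a chain of such intervals is not a single point $z$. Otherwise $\psi(z)=z$, and some member $K$ of the chain satisfies $K\cap\mathcal K_p\subseteq\{z\}$. The point $z$ cuts $K$ into at most two intervals. Each has no point of $\mathcal K_p$ in its interior, and $\psi$ maps it affinely into one of these intervals. They are thus inert, which is impossible because $B$ is active.

By Zorn's lemma, $B$ contains a minimal $\psi$-invariant interval $K$. Let $A\subseteq K$ be an interval. Step 1 gives a cycle $Y''\subseteq O(A)\subseteq Y'$, whose period must be $p$. Thus $Y''\cap B$ is a $\psi$-invariant interval, and

$$Y''\cap B\subseteq\overline{\bigcup_{n\ge0}\psi^n(A)}\subseteq K.$$

Minimality makes both inclusions equalities. So $\psi|_K$ is transitive, and (B) provides a core in $K$.

*3. Finiteness and covering.* The image of a core under $\varphi$ is a core, and the successive images of a core form a periodic sequence. Two cores with overlapping interiors coincide, because a suitable iterate maps their intersection onto each of them. Hence at most $|\mathcal K|$ cores have a point of $\mathcal K$ in their interior. By Lemma 2.2, every core has one of these among its images. So there are finitely many cores, and a common exponent $q$ exists.

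If $A$ is active, Steps 1 and 2 give a core $K_0\subseteq O(A)$. Some $\varphi^j(A)$ meets the interior of $K_0$, so $\varphi^j(A')\subseteq K_0$ for some interval $A'\subseteq A$. Choose $N$ with $qN\ge j$. Then $\varphi^{qN}(A')$ is an interval in the core $K=\varphi^{qN-j}(K_0)$, and exactness gives (2.3). ∎

### 2.3. Rigidity and the optimal rate

**Theorem 2.5 ($C^2$ rigidity for arbitrary weights).** *If $f\in\mathcal V(\varphi,\mathcal K)$ is $C^2$ on an interval $J_0\subseteq I$, then $f$ is a polynomial of degree at most two on $J_0$.*

*Proof.* Put $u=f''$, and let $J\subseteq J_0$ be an interval on which $u$ has no zero. Then $f$ is affine on no subinterval of $J$, so $J$ is active.

For a core $K$, say that an interval $A\subseteq J$ has *type $K$* if $\varphi^{qn}(A)=K$ for all large $n$. Two intervals $A,A'$ of type $K$ have the same image under some iterate. Hence (2.2) gives

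$$u(A)=u(A').$$

By Lemma 2.2 and exactness, every subinterval of $A$ also has type $K$. Taking $A'\subseteq A$ arbitrarily short shows that $u(A)$ is a single number. This number is the same for all subintervals of $J$ of type $K$.

By Proposition 2.4, there are finitely many types, and the intervals that have a type cover a dense subset of $J$. The continuous function $u$ therefore takes finitely many values on $J$, so it is constant on $J$.

Thus $u$ is constant on each component of $\{x\in J_0:u(x)\ne0\}$. Its range $u(J_0)$ is then countable and connected, so $u$ is constant on $J_0$. ∎

**Corollary 2.6 (A positive error floor).** *Let $1\le p\le\infty$. Suppose $f\in L^p(I)$ is $C^2$ but not quadratic on some interval. Then*

$$\inf_{L\ge0}\ \inf_{S\in\mathcal S_L(\varphi,\mathcal K)}\|f-S\|_{L^p(I)}>0.$$

*Proof.* A sequence converging in $L^p$ has a subsequence converging almost everywhere. Apply Theorem 2.5. ∎

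For example, no fixed generator can approximate $x^3$ or $e^x$ to arbitrary accuracy, however the output weights are chosen. For the quadratic targets that remain, the tent map has the best possible rate. A *turning point* of $\varphi$ is a knot at which the slope changes sign.

**Theorem 2.7 (Optimal rate for arbitrary weights).** *Suppose $\varphi$ has $m$ affine pieces and $f\in\mathcal V(\varphi)\cap C^2(I)$ is not affine. Then $f(x)=c_2x^2+c_1x+c_0$ with $c_2\ne0$, the generator has at most one turning point, and*

$$\inf_{S\in\mathcal S_L(\varphi)}\|f-S\|_{L^\infty(I)}\ \ge\ \frac{|c_2|\,|I|^2}{8(m-1)^2}\,4^{-L},\qquad L\ge0. \tag{2.4}$$

*Equality holds for the tent map and $f(x)=x-x^2$.*

*Proof.* Theorem 2.5 gives the form of $f$. It follows that $I$ is active, so $\varphi$ has no zero slope. Also $m\ge2$, since an affine generator has only affine outputs.

Choose $S_k\in\bigcup_L\mathcal S_L(\varphi)$ with $S_k\to f$ almost everywhere, and write $S_k(x)=b_kx+G_k(\varphi(x))$. Let $c$ be a turning point. There is a decreasing affine map $\tau$ fixing $c$ such that $\varphi\circ\tau=\varphi$ on some interval $[c,c+\varepsilon]$. For almost every $x$ in this interval,

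$$b_k=\frac{S_k(x)-S_k(\tau(x))}{x-\tau(x)}\longrightarrow c_2\,(x+\tau(x))+c_1.$$

Letting $x\downarrow c$ shows that $\lim_kb_k=2c_2c+c_1$. This equation determines $c$, so there is at most one turning point.

Each point therefore has at most $2^j$ preimages under $\varphi^j$. A function in $\mathcal S_L(\varphi)$ has at most

$$1+(m-1)(2^L-1)\le(m-1)2^L$$

affine pieces, so one of them has length at least $|I|2^{-L}/(m-1)$. On an interval of length $t$, the uniform distance from $f$ to the affine functions is $|c_2|t^2/8$. This proves (2.4).

For the tent map, the remainder after $L$ terms of (1.1) is $4^{-L}f\circ s^L$, with values in $[0,4^{-L}/4]$. Adding the constant $4^{-L}/8$ to the partial sum attains the bound. ∎

For the series (1.2), the truncation error is $O(|\beta|^L)$. So (2.4) recovers the bound $|\beta|\ge1/4$.

## 3. Outputs with an absolutely continuous derivative

When $f''$ is only integrable, (2.2) is unavailable, but (2.1) still holds. We show that on a core it determines the second derivative up to a constant factor.

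### 3.1. Conjugacy to constant slope

Let $\psi\in\mathcal{PL}(K)$ be exact. In particular, it has no zero slope. We use two more known results.

**(C)** (Parry [12].) There are $\lambda>1$ and an increasing homeomorphism $h:K\to[0,1]$ such that $T=h\circ\psi\circ h^{-1}$ is piecewise linear with slopes $\pm\lambda$.

**(D)** (See [7, 10].) For this exact expanding map $T$, let $Pg(y)=\lambda^{-1}\sum_{T(x)=y}g(x)$. There is a function $\rho$, bounded above and below by positive constants, such that $P^ng\to\rho\int_0^1g$ in the essential supremum norm for every $g$ of bounded variation.

The last step of the next proof magnifies $h$ near a point of differentiability. This device is familiar from the rigidity theory of expanding maps; compare Shub and Sullivan [15].

**Proposition 3.1 (Piecewise linear conjugacy).** *Let $\psi$ and $h$ be as above. Suppose that nonnegative functions $v_n\in L^1(K)$ satisfy*

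$$v_0=|(\psi^n)'|\;v_n\circ\psi^n\quad\text{a.e. on }K,\qquad n\ge0, \tag{3.1}$$

*and that $\int_Kv_0>0$. Then $h$ is piecewise linear with finitely many pieces, and $v_0$ is almost everywhere a constant multiple of $h'$.*

*Proof.* Normalize so that $d\mu=v_0\,dx$ is a probability measure.

*1. Identification of $\mu$.* For an interval $B\subseteq K$, put

$$N_n(B,y)=\#\{x\in B:\psi^n(x)=y\}=\lambda^n\big(P^n\mathbf 1_{h(B)}\big)(h(y)).$$

The functions $P^n\mathbf 1_{h(B)}$ are step functions, so almost-everywhere inequalities between them hold outside finite sets. Fix $\varepsilon>0$. By (D), for large $n$ and all but finitely many $y$,

$$\Big|N_n(B,y)-|h(B)|\,N_n(K,y)\Big|\le\varepsilon N_n(K,y).$$

A change of variables in (3.1) gives $\mu(B)=\int_KN_n(B,y)v_n(y)\,dy$. Integrating the inequality against $v_n$ therefore yields $\big|\mu(B)-|h(B)|\big|\le\varepsilon$. Hence $\mu(B)=|h(B)|$ for all $B$. So $h$ is absolutely continuous and $h'=v_0$ almost everywhere.

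*2. Branches with long images.* By (D), there is $C$ such that, for each $n$, we have $N_n(K,y)\le C\lambda^n$ outside a finite set. At an exceptional point,

$$N_n(K,y)\le N_n(K,y-t)+N_n(K,y+t)\le2C\lambda^n$$

for small $t>0$. Cut $K$ at all points $x$ such that $\psi^j(x)$ is a knot of $\psi$ for some $0\le j<n$. Summing the last bound over $j$ shows that this produces at most $M\lambda^n$ intervals $Q$, for an integer $M$ independent of $n$. On each $Q$, the map $\psi^n$ is affine and

$$h\circ\psi^n=\pm\lambda^nh+\text{const}. \tag{3.2}$$

In particular, $\mu(Q)=\lambda^{-n}\mu(\psi^n(Q))$.

Call $Q$ *good* if $\mu(\psi^n(Q))\ge1/(2M)$. For each $n$, the other intervals have total $\mu$-measure at most $1/2$. So the points that lie in a good interval for infinitely many $n$ form a set of $\mu$-measure at least $1/2$. Choose such a point $x$ at which $h'(x)$ exists and $0<h'(x)<\infty$.

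The image of a good interval contains one of the $4M$ intervals $h^{-1}\big([\tfrac{i-1}{4M},\tfrac{i}{4M}]\big)$. Along a subsequence, we thus have good intervals $Q_n\ni x$ whose images $\psi^n(Q_n)$ contain one fixed interval $B=[b_0,b_1]$. Since $|h(Q_n)|\le\lambda^{-n}$, we also have $|Q_n|\to0$.

*3. Magnification.* Let $\theta_n:B\to Q_n$ be the affine inverse branch of $\psi^n$. Then $|\theta_n(B)|\ge|Q_n|\,|B|/|K|$. For $y\in B$, equation (3.2) and differentiability at $x$ give

$$\begin{aligned}
\frac{h(y)-h(b_0)}{h(b_1)-h(b_0)}
&=\frac{h(\theta_n(y))-h(\theta_n(b_0))}{h(\theta_n(b_1))-h(\theta_n(b_0))}\\
&=\frac{h'(x)\,(\theta_n(y)-\theta_n(b_0))+o(|Q_n|)}{h'(x)\,(\theta_n(b_1)-\theta_n(b_0))+o(|Q_n|)}
\longrightarrow\frac{y-b_0}{b_1-b_0}.
\end{aligned}$$

So $h$ is affine on $B$. Choose $k$ with $\psi^k(B)=K$. Then $h\circ\psi^k=T^k\circ h$ is piecewise linear on $B$. The images of the finitely many affine branches of $\psi^k|_B$ cover $K$, so $h$ is piecewise linear on $K$. ∎

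### 3.2. Local quadratic structure

**Theorem 3.2 ($W^{2,1}$ rigidity).** *Let $f\in\mathcal V(\varphi,\mathcal K)$, and suppose $f\in W^{2,1}(J)$ for an interval $J\subseteq I$.*

1. *There is a dense open subset of $J$ on each component of which $f$ is quadratic.*
2. *If $\varphi$ is exact on $I$, then $f|_J$ is piecewise quadratic with finitely many pieces. In this case $f|_J$ is affine unless a piecewise linear homeomorphism conjugates $\varphi$ to a map of constant absolute slope.*

*Proof.* For part 1, it suffices to show that every subinterval of $J$ contains an interval on which $f$ is quadratic. An inert interval will do, so assume the subinterval is active. Put $\psi=\varphi^q$. Proposition 2.4 gives an interval $A$ in it, a core $K$, and $N\ge0$ with $\psi^N(A)=K$.

Apply Lemma 2.3 on $A$, and write $U_n=u_{q(N+n)}\in L^1(K)$. Comparing (2.1) at the times $qN$ and $q(N+n)$ and using the chain rule, we obtain

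$$U_0=\big((\psi^n)'\big)^2\,U_n\circ\psi^n\qquad\text{a.e. on }K.$$

For either choice of sign, the integrable functions $v_n=\sqrt{\max\{\pm U_n,0\}}$ satisfy (3.1). By Proposition 3.1, either $U_0=0$, or $h$ is piecewise linear and $U_0=c\,(h')^2$ for a constant $c\neq0$. In both cases $U_0$ is a step function. By (2.1), $f''$ is a step function on $A$. This proves part 1.

Now let $\varphi$ be exact on $I$. Then $\varphi$ is not affine, so it has an interior knot. Every interval eventually covers $I$, so none is inert. Thus $I$ is the only core, and the preceding argument applies with $q=1$, $A=J$ and $K=I$. This proves part 2. ∎

We can also identify the exact generators that produce the square function.

**Corollary 3.3 (Generators of the square).** *Let $\varphi$ be exact on $I$. Then $x^2\in\mathcal V(\varphi,\mathcal K)$ if and only if $|\varphi'|$ is constant. Moreover, $x^2\in\mathcal V(\varphi)$ if and only if $\varphi(x)=d\pm\lambda|x-c|$ for some constants $c,d,\lambda$.*

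*Proof.* Suppose $x^2\in\mathcal V(\varphi,\mathcal K)$. In the preceding proof take $q=1$, $A=K=I$ and $N=0$. Then $U_0=2$, so $h$ is affine and $|\varphi'|=\lambda$.

Conversely, let $|\varphi'|=\lambda$. Exactness forces $\lambda>1$. The function $e(x)=x^2-\lambda^{-2}(\varphi(x))^2$ is a readout, and telescoping gives

$$x^2=\sum_{\ell=0}^\infty\lambda^{-2\ell}e(\varphi^\ell(x))$$

uniformly on $I$.

If $x^2\in\mathcal V(\varphi)$, Theorem 2.7 also allows at most one turning point, so $\varphi$ has the stated form. Conversely, for such a $\varphi$ the functions $1,x,\varphi$ span the readouts for $\mathcal K=\{c\}$. The last series then lies in $\mathcal V(\varphi)$. ∎

## 4. Non-quadratic outputs below the thresholds

The hypotheses of Theorems 2.5 and 3.2 cannot be lowered on the Hölder scale, even for geometric weights. The second example below integrates a self-affine function of the type studied by de Rham [2].

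**Theorem 4.1 (Sharpness).**

1. *There is a function of the form (1.2) that is $C^{1,1}$ and is not a polynomial.*
2. *For each $0<\gamma<1$, there is a function of the form (1.2) that is $C^{1,\gamma}$ and is quadratic on no interval. Its generator has two pieces, and $0<\beta<1/4$.*

*Proof.* *1. A quadratic spline.* On $[-1,1]$, let $\varphi(x)=\operatorname{sgn}(x)\,s(|x|)$. This map is continuous and has three pieces. Its iterates are $\operatorname{sgn}(x)\,s^\ell(|x|)$, so (1.1) gives

$$\sum_{\ell=1}^\infty4^{-\ell}\varphi^\ell(x)=x-x|x|.$$

*2. A nowhere quadratic output.* By the intermediate value theorem, there is $a\in(0,\tfrac12)$ with $b:=1-a=a^\gamma$. On $[0,1]$, let

$$\varphi(x)=\min\{x/a,\ (1-x)/b\}.$$

Consider the equation

$$g=\begin{cases}b\,g\circ\varphi&\text{on }[0,a],\\ 1-a\,g\circ\varphi&\text{on }[a,1].\end{cases} \tag{4.1}$$

Its right side is a contraction, in the uniform metric, on the continuous nondecreasing functions with $g(0)=0$ and $g(1)=1$. Let $g$ be the fixed point, and put

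$$f(x)=\int_0^x(b-g(t))\,dt.$$

The derivative of $a^2b\,\varphi+ab\,f\circ\varphi$ is $ab\,\varphi'\,(1-g\circ\varphi)$. By (4.1), this equals $b-g=f'$ on both pieces. Both functions vanish at $0$, so $f=a^2b\,\varphi+ab\,f\circ\varphi$. Iterating gives

$$f=a^2b\sum_{\ell=1}^\infty(ab)^{\ell-1}\varphi^\ell,\qquad 0<ab<\tfrac14.$$

Each maximal linearity interval $Q$ of $\varphi^n$ is mapped onto $[0,1]$. If its first $n$ steps use the left branch $i$ times, then

$$|Q|=a^ib^{n-i},\qquad g=\pm b^ia^{n-i}\,g\circ\varphi^n+\text{const}\quad\text{on }Q. \tag{4.2}$$

Since $b=a^\gamma$ and $a<b^\gamma$, the oscillation of $g$ on $Q$ is at most $|Q|^\gamma$.

Given $0<t<1$, subdivide $[0,1]$ into these intervals, stopping whenever the length is at most $t$. All the resulting lengths lie in $(at,t]$. An interval of length $t$ meets at most $2+1/a$ of them, so the oscillation of $g$ on it is at most $(2+1/a)t^\gamma$. Hence $f\in C^{1,\gamma}$.

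Finally, every interval contains some $Q$. If $f$ were quadratic on an interval, (4.2) would make $g$ affine on $[0,1]$, so $g(x)=x$. This contradicts $g(a)=b\ne a$. ∎

**Remark 4.2 (Continuity of the generator).** Theorem 2.5 fails if the generator has even one jump. Let $\varphi(x)=x+\omega \bmod1$ with $\omega$ irrational, and let $t_n$ be the fractional part of $n\omega$. On $[0,1)$,

$$x+t_n-\varphi^n(x)=\mathbf 1_{[1-t_n,1)}(x).$$

The points $t_n$ are dense. So every function in $C([0,1])$ is a uniform limit on $[0,1)$ of affine combinations of the iterates.

## 5. Conclusion

Quadratic rigidity does not depend on geometric weights. It follows from reusing one continuous piecewise linear map of an interval, whatever the weights and the readouts. A continuous second derivative forces the output to be quadratic, and an integrable one forces it to be locally quadratic on a dense open set. Both conclusions fail in $C^{1,\gamma}$ for every $\gamma<1$. For non-affine $C^2$ outputs, linear combinations of $L$ iterates cannot improve on the order $4^{-L}$.

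Two finer questions remain open here. We do not know whether the existence of $f''$ at every point suffices in Theorem 2.5. We also do not know whether, in Theorem 3.2, $f''$ must vanish almost everywhere outside the set where $f$ is locally quadratic.
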